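# SHARP THRESHOLDS FOR UNCONDITIONAL CONVERGENCE OF IMPLICIT PROJECTION METHODS FOR VARIATIONAL AND QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

***Abstract*** – The inertial method of Rather, Ahmad and Namgyal can be read as an explicit version of an implicit midpoint projection rule. We ask how much weight θ such a rule must give to the new iterate in order to converge for every stepsize. For ξ-strongly monotone, τ-Lipschitz operators, and constraint sets whose projections vary with Lipschitz constant at most ξ/(4τ), the answer is exactly θ ≥ 2/3. For every smaller weight, the midpoint included, the iterates can grow exponentially on a positive definite linear complementarity problem in ℝ³. For a fixed set and a strongly monotone affine operator, the midpoint rule converges for every stepsize if the numerical range lies in the sector of half-angle π/4, and no larger angle has this property. For fixed sets we also give complexity bounds independent of τ.

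*Keywords – Quasi-Variational Inequality; Implicit Projection Method; Midpoint Rule; Unconditional Convergence; Sectorial Operator.*

## 1. INTRODUCTION

Variational inequalities describe equilibria under constraints. In a quasi-variational inequality (QVI), the constraint set $N(s)$ depends on the unknown $s$. Explicit projection methods for these problems need a stepsize adapted to the operator $M$, and the usual reason to accept the cost of an implicit step is to remove that restriction.

In 2023, building on the inertial method of Shehu et al. [17], Rather et al. [14] proposed

$$
\begin{aligned}
t_k&=s_k+\Theta_k(s_k-s_{k-1}),\\
s_{k+1}&=(1-\delta_k)t_k+\delta_kP_{N(t_k)}\Big[\frac{s_k+t_k}{2}-\rho M\Big(\frac{s_k+t_k}{2}\Big)\Big].
\end{aligned}
$$

They call the method implicit and study it under a restriction on $\rho$. The extrapolated point $t_k$ acts as a prediction of $s_{k+1}$. If the prediction is made exact, then $\delta_k$ cancels and what remains is

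$$
s_{k+1}=P_{N(s_{k+1})}\Big[\frac{s_k+s_{k+1}}{2}-\rho M\Big(\frac{s_k+s_{k+1}}{2}\Big)\Big].\tag{1.1}
$$

Does (1.1) converge for every $\rho>0$? If not, which averages $(1-\theta)s_k+\theta s_{k+1}$ should replace the midpoint?

For fixed sets, (1.1) and its weighted forms appear in the survey of Noor et al. [12]. Two cases are classical. Without constraints, every $\theta\ge1/2$ is stable for all stepsizes (see Dahlquist [4]). With a fixed set and $\theta=1$, one has the proximal point method of Rockafellar [15].

The intermediate weights give the θ-schemes for evolution inequalities [6], and $\theta=1/2$ is the Crank–Nicolson scheme used for American options. Jaillet et al. [7] proved convergence for that application under conditions on the mesh steps. Raghunathan and Linderoth [13] proved stability results for linear complementarity systems with any θ and sufficiently small steps. Bokanowski and Debrabant [1] proved unconditional stability of a two-step backward scheme for obstacle problems, and reported that they knew of no convergence proof for Crank–Nicolson without a step restriction.

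We show that a constraint moves the threshold from $1/2$ to exactly $2/3$. Sufficiency holds for strongly monotone Lipschitz QVIs with slowly varying sets, and for solvable monotone Lipschitz problems on a fixed set. For fixed sets and strongly monotone affine operators, we also find the exact critical angle, $\pi/4$, of the midpoint rule. To our knowledge both thresholds are new. The results concern exact implicit steps, and make no claim about the explicit iteration of [14].

Testing an inequality with a combination of other iterates is the multiplier idea of Zames and Falb [18] and of Nevanlinna and Odeh [10]. Counterexamples built on roots of unity are known in control theory; see Seiler and Carrasco [16]. Our contribution is to find multipliers and counterexamples that match exactly.

Section 2 collects the tools. Section 3 presents the algorithm and its energy inequality. The thresholds are proved in Section 4, complexity bounds follow in Section 5, and Section 6 concludes.

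## 2. Preliminaries

Let $\mathcal G$ be a real Hilbert space and $M:\mathcal G\to\mathcal G$. Let $N(s)$ be nonempty, closed and convex for every $s\in\mathcal G$. The QVI asks for $s^*\in N(s^*)$ with

$$
\langle M(s^*),t-s^*\rangle\ge0\quad\text{for all }t\in N(s^*).\tag{2.1}
$$

As in [9, 11, 14], we assume throughout that the metric projections satisfy

$$
\|P_{N(s)}z-P_{N(t)}z\|\le\ell\|s-t\|\quad\text{for all }s,t,z\in\mathcal G.\tag{2.2}
$$

A fixed set $N\equiv C$ corresponds to $\ell=0$. A vector $n$ is *normal* to $C$ at $u\in C$ if $\langle n,v-u\rangle\le0$ for all $v\in C$, or equivalently if $u=P_C(u+n)$.

**Definition (2.1).** $M$ is τ-Lipschitz if $\|M(s)-M(t)\|\le\tau\|s-t\|$ for all $s,t$. It is ξ-strongly monotone, where $\xi>0$, if $\langle M(s)-M(t),s-t\rangle\ge\xi\|s-t\|^2$ for all $s,t$. It is monotone if this holds with $\xi=0$.

**Definition (2.2).** A bounded linear operator $A$ has *angle at most* $\alpha\in(0,\pi/2)$ if
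$$|\operatorname{Im}\langle Aw,w\rangle|\le\tan\alpha\,\operatorname{Re}\langle Aw,w\rangle$$
for all $w$ in the complexification of $\mathcal G$. The complex inner product is linear in its first argument.

For $u\in N(s)$ put

$$
H(s,n)=\sup_{v\in N(s)}\langle n,v\rangle,\qquad G(s,n,u)=H(s,n)-\langle n,u\rangle\ge0 .
$$

Thus $G(s,n,u)=0$ exactly when $n$ is normal to $N(s)$ at $u$.

**Lemma (2.1).** The set of $n$ with $H(s,n)<\infty$ does not depend on $s$. For $n,n'$ in this set, $u\in N(s)$ and $u'\in N(t)$,

$$
\begin{aligned}
\langle n-n',u-u'\rangle\ge{}&G(t,n,u')+G(s,n',u)-G(s,n,u)-G(t,n',u')\\
&-\ell\|s-t\|\|n-n'\|.
\end{aligned}\tag{2.3}
$$

*Proof.* The function

$$
\varphi_s(z)=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,N(s))^2=\sup_{v\in N(s)}\big(\langle z,v\rangle-\tfrac12\|v\|^2\big)
$$

has gradient $P_{N(s)}$ [8]. By (2.2), $\varphi_s-\varphi_t$ is Lipschitz with constant $\ell\|s-t\|$. Also $\varphi_s(\lambda n)/\lambda\uparrow H(s,n)$ as $\lambda\to\infty$. Comparing the values of $\varphi_s-\varphi_t$ at $\lambda n$ and $0$ gives the first assertion. Comparing those at $\lambda n$ and $\lambda n'$ gives

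$$
|H(s,n)-H(t,n)-H(s,n')+H(t,n')|\le\ell\|s-t\|\|n-n'\|.
$$

Now expand the left side of (2.3) and write each of its four inner products as $H-G$. ∎

The next result is due to Nesterov and Scrimali. We include a short proof.

**Lemma (2.2).** [9] If $M$ is ξ-strongly monotone and τ-Lipschitz, and $\ell<\xi/\tau$, then (2.1) has exactly one solution.

*Proof.* Let $u$ and $u'$ be the unique solutions of the variational inequalities for $M$ on $N(s)$ and $N(t)$. Taking $n=-M(u)$ and $n'=-M(u')$ in (2.3) gives $\xi\|u-u'\|^2\le\ell\tau\|s-t\|\|u-u'\|$. So $s\mapsto u$ is a contraction. ∎

**Lemma (2.3).** If $\Phi_k\ge0$ and $\sum_{k\ge j}\Phi_k\le K\Phi_j$ for all $j$, where $K>1$, then $\Phi_k$ decays geometrically.

*Proof.* The hypothesis gives $\sum_{k\ge j+1}\Phi_k\le(1-1/K)\sum_{k\ge j}\Phi_k$. ∎

## 3. Iterative Algorithm

**Iterative Algorithm 3.1.** Choose $\theta\in[0,1]$, $h>0$ and $s_0\in\mathcal G$. For $k\ge1$, determine $s_k$ from

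$$
y_k=(1-\theta)s_{k-1}+\theta s_k,\qquad s_k=P_{N(s_k)}\big[s_{k-1}-hM(y_k)\big].\tag{3.1}
$$

Normal vectors form a cone. Hence, for $\theta<1$, the step is equivalent to $s_k=P_{N(s_k)}[y_k-\rho M(y_k)]$ with $\rho=(1-\theta)h$. In particular, (1.1) is the case $\theta=1/2$, $h=2\rho$.

Each step is a QVI for the operator $s\mapsto s-s_{k-1}+hM((1-\theta)s_{k-1}+\theta s)$, which is $(1+h\theta\xi)$-strongly monotone and $(1+h\theta\tau)$-Lipschitz. By Lemma (2.2), $s_k$ exists and is unique if $\ell<\xi/\tau$. The same is true if $\ell=0$ and $M$ is monotone and Lipschitz. Since $s_1\in N(s_1)$, we may discard the first term, and **we assume from now on that $s_0\in N(s_0)$.**

Write $b=1-\theta$ and let $\Delta$ denote the forward difference in $k$. For $k\ge1$ put

$$
\begin{gathered}
d_k=s_k-s_{k-1},\qquad n_k=-d_k-hM(y_k),\\
a_k=G(s_{k-1},n_k,s_{k-1})\ge0,\qquad V_k=\tfrac12\|d_k\|^2+b\,a_k .
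\end{gathered}
$$

By (3.1), $n_k$ is normal to $N(s_k)$ at $s_k$. For a fixed set, $a_k=\langle n_k,d_k\rangle$. We shall often use

$$
y_k=s_k-bd_k,\qquad \Delta y_k=\theta d_{k+1}+bd_k=d_{k+1}-b\,\Delta d_k.\tag{3.2}
$$

The number $2/3$ comes from the following inequality.

**Lemma (3.1).** For $k\ge1$,

$$
\begin{aligned}
V_{k+1}+(3\theta-2)a_{k+1}+(\theta-\tfrac12)\|\Delta d_k\|^2&+h\langle M(y_{k+1})-M(y_k),\Delta y_k\rangle\\
&\le V_k+\ell\|\Delta n_k\|\big(\theta\|d_{k+1}\|+b\|d_k\|\big).
\end{aligned}\tag{3.3}
$$

*Proof.* Apply (2.3) with $n=n_{k+1}$, $n'=n_k$ and $(u,u')=(s,t)$. The pairs $(s_{k+1},s_k)$ and $(s_k,s_{k-1})$ give, respectively,

$$
\langle\Delta n_k,d_{k+1}\rangle\ge a_{k+1}-\ell\|\Delta n_k\|\|d_{k+1}\|,\tag{3.4}
$$

$$
\langle\Delta n_k,d_k\rangle\ge-a_{k+1}-a_k-\ell\|\Delta n_k\|\|d_k\|.
$$

Add these with weights $\theta$ and $b$. Since $\theta-2b=3\theta-2$,

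$$
\langle\Delta n_k,\Delta y_k\rangle\ge b(a_{k+1}-a_k)+(3\theta-2)a_{k+1}-\ell\|\Delta n_k\|\big(\theta\|d_{k+1}\|+b\|d_k\|\big).
$$

Moreover,

$$
\langle\Delta d_k,\Delta y_k\rangle=\tfrac12\|d_{k+1}\|^2-\tfrac12\|d_k\|^2+(\theta-\tfrac12)\|\Delta d_k\|^2 .
$$

To finish, pair the identity $\Delta n_k+\Delta d_k+h(M(y_{k+1})-M(y_k))=0$ with $\Delta y_k$. ∎

## 4. Main Result

Below, $K$ denotes a constant that may change from line to line but does not depend on the iteration indices. Linear convergence means that the error is bounded by a geometric sequence tending to zero. For $\theta\ge2/3$ we have $b\le\frac13$, $\theta-b\ge\frac13$ and $\theta-\frac12\ge\frac16$.

**Theorem (4.1).** Let $M$ be ξ-strongly monotone and τ-Lipschitz, and let (2.2) hold with $\ell\le\xi/(4\tau)$. If $2/3\le\theta\le1$, then for every $h>0$ the sequence (3.1) converges linearly to the solution $s^*$ of (2.1).

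*Proof.* Note that $\ell\le1/4$.

*Case 1: $h\ge\xi/\tau^2$.* Here $h\xi\ge16\ell^2$. For $1\le j<m$ put

$$
D^2=\sum_{k=j}^{m}\|d_k\|^2,\qquad E^2=\sum_{k=j}^{m-1}\|\Delta d_k\|^2,\qquad Y^2=\sum_{k=j}^{m-1}\|\Delta y_k\|^2 .
$$

By (3.2) and Minkowski's inequality, $\theta(D-\|d_j\|)\le Y+bD$ and $D-\|d_j\|\le Y+bE$. Hence

$$
D\le3Y+3\|d_j\|,\qquad D\le Y+\tfrac13E+\|d_j\|.\tag{4.1}
$$

Sum (3.3), using $\|\Delta n_k\|\le\|\Delta d_k\|+h\tau\|\Delta y_k\|$ and then (4.1):

$$
\begin{aligned}
\tfrac16E^2+h\xi Y^2&\le V_j+\ell(E+h\tau Y)D\\
&\le V_j+\ell E\big(Y+\tfrac13E+\|d_j\|\big)+\tfrac34h\xi Y\big(Y+\|d_j\|\big).
\end{aligned}
$$

Therefore

$$
\tfrac1{12}E^2-\ell EY+\tfrac14h\xi Y^2\le V_j+K\|d_j\|(E+Y).
$$

The quadratic form on the left is positive definite, because $\ell^2<h\xi/12$. As $\|d_j\|^2\le2V_j$, we get $E^2+Y^2\le KV_j$, and so $D^2\le KV_j$. By (3.4),

$$
a_{k+1}\le(1+\ell)\|\Delta n_k\|\|d_{k+1}\|\le K(\|d_k\|^2+\|d_{k+1}\|^2).
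$$

Thus $\sum_{k\ge j}V_k\le KV_j$. By Lemma (2.3), $\|d_k\|$ decays geometrically, so $s_k$ converges linearly. The map $(s,z)\mapsto P_{N(s)}z$ is continuous by (2.2). Passing to the limit in (3.1) shows that the limit is $s^*$.

*Case 2: $h\le\xi/\tau^2$.* Put

$$
\begin{gathered}
x_k=s_k-s^*,\qquad w_k=y_k-s^*,\qquad n^*=-hM(s^*),\qquad p_k=n_k-n^*,\\
\psi_k=G(s_k,n^*,s_k),\qquad \Phi_k=\|x_k\|^2+\psi_k .
\end{gathered}
$$

Apply (2.3) with $n=n_k$, $n'=n^*$ to the pairs $(s_k,s^*)$ and $(s_k,s_{k-1})$:

$$
\langle p_k,x_k\rangle\ge\psi_k-\ell\|p_k\|\|x_k\|,\qquad
\langle p_k,d_k\rangle\ge\psi_k-\psi_{k-1}-\ell\|p_k\|\|d_k\|.\tag{4.2}
$$

We have $p_k+d_k=-h(M(y_k)-M(s^*))$. So the first inequality gives

$$
\psi_k\le K(\|x_k\|^2+\|x_{k-1}\|^2),\tag{4.3}
$$

and the second gives

$$
h^2\tau^2\|w_k\|^2\ge\|p_k+d_k\|^2\ge(1-\ell^2)\|p_k\|^2+2(\psi_k-\psi_{k-1}).\tag{4.4}
$$

These estimates hold for all θ and $h$. Next, strong monotonicity, (4.2) and $w_k=x_k-bd_k$ give

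$$
\begin{aligned}
\tfrac12\|x_k\|^2-\tfrac12\|x_{k-1}\|^2+\tfrac16\|d_k\|^2+h\xi\|w_k\|^2&\le-\langle p_k,w_k\rangle\\
&\le\ell\|p_k\|\|w_k\|+b(1+\ell)\|p_k\|\|d_k\|\\
&\le\ell\|p_k\|\|w_k\|+\tfrac38\|p_k\|^2+\tfrac16\|d_k\|^2 .
\end{aligned}
$$

Let $W^2=\sum_{k=j+1}^m\|w_k\|^2$ and $Q^2=\sum_{k=j+1}^m\|p_k\|^2$. Summing the last display and (4.4) yields

$$
h\xi W^2\le\tfrac12\|x_j\|^2+\ell QW+\tfrac38Q^2,\qquad Q^2\le\tfrac{16}{15}\big(h^2\tau^2W^2+2\psi_j\big).
$$

Now $\ell h\tau\le h\xi/4$, $h^2\tau^2\le h\xi$ and $\frac14\sqrt{16/15}+\frac25<\frac23$. Hence

$$
\tfrac13h\xi W^2\le\tfrac12\|x_j\|^2+\psi_j+\sqrt{\psi_j}\,W,
$$

so $W^2\le K\Phi_j$. Since $w_k=\theta x_k+bx_{k-1}$, the argument for (4.1) gives $(\sum_{k=j}^m\|x_k\|^2)^{1/2}\le3W+3\|x_j\|$. Together with (4.3), this gives $\sum_{k\ge j}\Phi_k\le K\Phi_j$. Lemma (2.3) completes the proof. ∎

On a fixed set, monotonicity is enough, even at $\theta=2/3$.

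**Theorem (4.2).** Let $N\equiv C$, let $M$ be monotone and τ-Lipschitz, and suppose (2.1) has a solution. If $2/3\le\theta\le1$, then for every $h>0$ the sequence (3.1) converges weakly to a solution, and $\|d_k\|=o(k^{-1/2})$.

*Proof.* By (3.3), $V_k$ is nonincreasing and $\sum_k\|\Delta d_k\|^2\le6V_1$. Let $s^*$ be any solution. As $y_k\in C$, monotonicity gives $\langle M(y_k),y_k-s^*\rangle\ge0$. Also $\langle n_k,y_k-s^*\rangle\ge-ba_k$. Hence $\langle d_k,y_k-s^*\rangle\le ba_k$, which implies

$$
\tfrac12\|s_k-s^*\|^2+\tfrac16\|d_k\|^2\le\tfrac12\|s_{k-1}-s^*\|^2+ba_k.\tag{4.5}
$$

By (3.4), monotonicity and $d_{k+1}=\Delta y_k+b\Delta d_k$,

$$
a_{k+1}\le\langle\Delta n_k,d_{k+1}\rangle\le\tfrac12\|d_k\|^2-\tfrac12\|d_{k+1}\|^2+bh\tau\|\Delta y_k\|\|\Delta d_k\|.
$$

With $D_m^2=\sum_{k=1}^m\|d_k\|^2$, it follows that

$$
\sum_{k=1}^m ba_k\le V_1+b^2h\tau\sqrt{6V_1}\,D_m .
$$

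Summing (4.5) now gives $D_m^2\le K(1+D_m)$. So $D_m$ is bounded, and both $\sum ba_k$ and $\sum V_k$ are finite. Since $V_k$ is nonincreasing, $kV_k\to0$.

By (4.5), $\|s_k-s^*\|$ converges for every solution $s^*$. For $u\in C$,

$$
\langle M(u),u-s_k\rangle\ge\langle M(s_k),u-s_k\rangle\ge\langle M(s_k)-M(y_k)-d_k/h,\;u-s_k\rangle\to0 .
$$

By Minty's lemma, every weak cluster point is a solution. Opial's lemma gives weak convergence. ∎

We turn to sharpness. Let $e_k$, with $k$ taken modulo ν, be the standard basis of $\mathbb R^\nu$, and let $Se_k=e_{k-1}$. A *circulant* is a real polynomial in $S$. It is a normal matrix, and its eigenvalues are the values of the polynomial at the ν-th roots of unity.

Put $\Sigma_\alpha=\{z\ne0:|\arg z|<\alpha\}$ for $0<\alpha\le\pi/2$. The numerical range of a normal matrix is the convex hull of its eigenvalues. So a circulant with eigenvalues in $\Sigma_\alpha$ is strongly monotone, and it has angle at most α when $\alpha<\pi/2$.

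**Lemma (4.1).** Let $U$ be a circulant with nonnegative entries and zero diagonal. Suppose that $\theta I+bS$ is invertible and that $(\theta I+bS)^{-1}U$ has its eigenvalues in $\Sigma_\alpha$. Then there are $\lambda>1$ and a circulant $A$ with eigenvalues in $\Sigma_\alpha$ having the following property. For every $h>0$, Algorithm 3.1 with $N\equiv\mathbb R^\nu_+$, $M=A/h$ and $s_0=e_0$ generates $s_k=\lambda^ke_k$.

*Proof.* Put $R=S/\lambda$ and $A=(\theta I+bR)^{-1}(\Gamma U-I+R)$. As $\lambda\downarrow1$ and $\Gamma\to\infty$, we have $A/\Gamma\to(\theta I+bS)^{-1}U$. So $\lambda>1$ and $\Gamma>0$ can be chosen with the eigenvalues of $A$ in $\Sigma_\alpha$.

For $s_k=\lambda^ke_k$ we have $s_{k-1}=Rs_k$, and hence $d_k+hM(y_k)=\Gamma Us_k$. This vector is nonnegative and orthogonal to $s_k$. Its negative is therefore normal to $\mathbb R^\nu_+$ at $s_k$, which is (3.1). ∎

**Theorem (4.3).** For every $0\le\theta<2/3$ and $h>0$, there is a strongly monotone linear operator on $\mathbb R^3$ for which Algorithm 3.1, with $N\equiv\mathbb R^3_+$ and $s_0=e_0$, diverges exponentially.

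*Proof.* Take $\nu=3$, $U=S$ and $\alpha=\pi/2$ in Lemma (4.1). The eigenvalues to be checked are $\zeta/(\theta+b\zeta)$ with $\zeta^3=1$. For $\zeta=1$ the value is $1$. For the other two roots, the real part is

$$
\frac{b-\theta/2}{|\theta+b\zeta|^2}=\frac{2-3\theta}{2|\theta+b\zeta|^2}>0.\qquad∎
$$

**Remark (4.1).** The failure of (1.1) can be checked by hand. Take $N\equiv\mathbb R^3_+$, $\rho=3$ and

$$
M=\begin{pmatrix}1&3&-2\\-2&1&3\\3&-2&1\end{pmatrix}.
$$

This matrix is $\frac12$-strongly monotone, so $s^*=0$. The sequence $s_k=(3/2)^ke_k$ satisfies $s_k-s_{k-1}+3M(s_k+s_{k-1})=\frac{31}2s_{k-1}$, and is therefore generated by (1.1).

The next theorem determines how much asymmetry the midpoint rule tolerates. Both halves of the proof rest on the function $\sqrt{1-\zeta^2}$.

**Theorem (4.4).** Let $\theta=1/2$.

(i) Let $N\equiv C$ and $M(s)=As-f$, where $A$ is bounded, linear, strongly monotone and of angle at most $\pi/4$. Then (3.1) converges linearly to $s^*$ for every $h>0$.

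(ii) Let $\pi/4<\alpha<\pi/2$ and $h>0$. There are a dimension ν and a strongly monotone matrix $M$ of angle at most α for which (3.1), with $N\equiv\mathbb R^\nu_+$ and $s_0=e_0$, diverges exponentially.

*Proof.* With principal square roots, put

$$
Z_0(\zeta)=\sqrt{1-\zeta^2},\qquad q(\zeta)=\frac{\sqrt{1+\zeta}}{\sqrt{1-\zeta}}.
$$

For $|\zeta|=1$ and $\zeta\ne\pm1$, the number $q(\zeta)^2$ is purely imaginary, and $\arg q(\zeta)=\pm\pi/4$.

(i) Put $\rho=h/2$ and

$$
T(\zeta)=(1-\zeta)I+\rho(1+\zeta)A,\qquad Z(\zeta)=\varepsilon+Z_0(\zeta)=1+\varepsilon-\sum_{i\ge1}\gamma_i\zeta^{2i}.
$$

Here $\gamma_i>0$, $\sum\gamma_i=1$, and $\varepsilon>0$ is to be chosen. On the closed unit disc $\operatorname{Re}Z\ge\varepsilon$. So $F=T/Z$ is analytic in the disc and continuous on its closure.

We have $T/Z_0=q^{-1}I+\rho qA$. On the unit circle, the angle assumption gives $\operatorname{Re}(q\langle Aw,w\rangle)\ge0$ for $\zeta\neq\pm1$. Hence

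$$
\operatorname{Re}\big(\overline{Z_0}\langle Tw,w\rangle\big)\ge2^{-1/2}|1-\zeta|^{3/2}|1+\zeta|^{1/2}\|w\|^2\qquad(|\zeta|=1).
$$

Since $T(1)=2\rho A$ and $T(-1)=2I$, the form $\operatorname{Re}\langle Tw,w\rangle$ is uniformly positive definite on two small arcs around $\pm1$. Off these arcs that form is bounded, while the coefficient in the last display is bounded away from zero. So for small ε there is $c_*>0$ such that

$$
\operatorname{Re}\langle F(\zeta)w,w\rangle=|Z|^{-2}\operatorname{Re}\big((\overline{Z_0}+\varepsilon)\langle Tw,w\rangle\big)\ge c_*\|w\|^2\qquad(|\zeta|=1).\tag{4.6}
$$

Use $x_k,n^*,\psi_k,\Phi_k$ from the proof of Theorem (4.1). Here $\psi_k=-\langle n^*,x_k\rangle$. Set $x_k=0$ for $k<0$, and for $k\ge0$ define

$$
u_k=x_k-x_{k-1}+\rho A(x_k+x_{k-1}),\qquad v_k=(1+\varepsilon)x_k-\sum_{i\ge1}\gamma_ix_{k-2i}.
$$

As formal power series, $u=Tx$ and $v=Zx$, so $u=Fv$. Thus the first $m+1$ Taylor coefficients of $F(\zeta)\sum_{k=0}^mv_k\zeta^k$ are $u_0,\dots,u_m$. Parseval's identity and (4.6) give

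$$
c_*\sum_{k=0}^m\|v_k\|^2\le\sum_{k=0}^m\langle u_k,v_k\rangle .
$$

For $k\ge1$ we have $u_k=n^*-n_k$. The vector $v_k$ is a nonnegative combination of $s_k-s^*$ and the differences $s_k-s_{k-2i}$ with $2i\le k$. Hence $\langle n_k,v_k\rangle\ge0$. Also $\sum_{k=0}^mv_k$ is a nonnegative combination of $x_0,\dots,x_m$, so its inner product with $n^*$ is nonpositive. Therefore

$$
\sum_{k=0}^m\langle u_k,v_k\rangle\le\langle u_0-n^*,v_0\rangle\le K\Phi_0 .
$$

Since $|1/Z|\le1/\varepsilon$ on the disc, $\sum\|x_k\|^2\le\varepsilon^{-2}\sum\|v_k\|^2\le K\Phi_0$, where $K$ depends only on $A$ and $h$. Restarting at $s_j$ and using (4.3) gives $\sum_{k\ge j}\Phi_k\le K\Phi_j$. Now apply Lemma (2.3).

(ii) Write $(1-z)^{-1/2}=\sum_{i\ge0}c_iz^i$. The coefficients $c_i=4^{-i}\binom{2i}{i}$ decrease strictly to zero. Choose an integer $\mu\ge1$ with

$$
\arcsin(\sqrt2\,c_\mu)<\alpha-\pi/4,
$$

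and let $\nu=2\mu+1$. For $0<r<1$ put

$$
\beta_i=\sum_{j\ge0}c_{i+j\nu}\,r^{i+j\nu},\qquad U=\sum_{\substack{0\le i<\nu\\ i\ne\mu}}(\beta_i-\beta_{\nu-1})S^{2i+1},\qquad\eta=\beta_\mu-\beta_{\nu-1}.
$$

The $\beta_i$ decrease strictly, so $0<\eta\le\beta_\mu-\beta_{\mu+\nu}\le c_\mu$. For $0\le i<\nu$, the exponents $2i+1$ run through all residues modulo ν, and the residue zero occurs at $i=\mu$. So $U$ is nonzero, with nonnegative entries and zero diagonal.

Because ν is odd, $I+S$ is invertible. The eigenvalue of $2(I+S)^{-1}U$ at $\zeta=1$ is positive. At any other ν-th root of unity we have $\sum_{i=0}^{\nu-1}\zeta^{2i+1}=0$, so the eigenvalue of $U$ is $\zeta(1-r\zeta^2)^{-1/2}-\eta$. That of $2(I+S)^{-1}U$ is then

$$
\frac{2\zeta}{(1+\zeta)\sqrt{1-r\zeta^2}}\cdot\Big(1-\eta\,\bar\zeta\sqrt{1-r\zeta^2}\Big).
$$

The second factor is nonzero, and its argument is at most $\arcsin(\sqrt2\,c_\mu)$ in absolute value. As $r\uparrow1$, the first factor tends to $2q(\zeta)/|1+\zeta|^2$, whose argument is $\pm\pi/4$. There are finitely many roots, so for $r$ near $1$ all eigenvalues lie in $\Sigma_\alpha$. Lemma (4.1) finishes the proof. ∎

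**Remark (4.2).** It matters that (3.1), like (1.1), imposes the constraint at $s_k$. On a fixed set, imposing it at $y_k$ gives the relaxed proximal point method [5], which converges for $\theta>1/2$. The points $s_k$ of that method may leave the set.

## 5. Complexity bound of the algorithm

In this section $N\equiv C$, $s_0\in C$, and $M$ is monotone and Lipschitz. The bounds count implicit steps, and they do not involve the Lipschitz constant. Put

$$
r_0=\inf\{\|M(s_0)+n\|:\ n\text{ is normal to }C\text{ at }s_0\}.
$$

The sum of $M$ and the normal cone of $C$ is maximal monotone. By [2, Theorem 3.1], there is a unique Lipschitz curve $z:[0,\infty)\to C$ with $z(0)=s_0$ such that $-\dot z-M(z)$ is normal to $C$ at $z$ almost everywhere. It satisfies $\|\dot z\|\le r_0$. Algorithm 3.1 is the θ-scheme for this evolution inequality.

For $\theta=1$, estimates like (ii) below go back to Crandall and Liggett [3].

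**Theorem (5.1).**

(i) Let $2/3<\theta<1$ and let $M$ be ξ-strongly monotone. Put

$$
\chi=\min\Big\{\frac{2h\xi}{1+6b^2h\xi},\ \frac{3\theta-2}{b}\Big\},\qquad\kappa=(1+\chi)^{-1/2}.
$$

Then $\|s_m-s^*\|\le hr_0\kappa^m/(1-\kappa)$ for all $m\ge0$.

(ii) Let $2/3\le\theta\le1$, $t>0$ and $h=t/m$. Then $\|s_m-z(t)\|\le t\,r_0\sqrt{5/m}$. Thus $m\ge5t^2r_0^2/\epsilon^2$ steps give accuracy ε.

(iii) Let $0\le\theta<2/3$, $t=1$ and $h=1/m$. There is a sequence of problems in $\mathbb R^3$, indexed by $m$, for which $r_0$ stays bounded and $\|s_m-z(1)\|\to\infty$.

*Proof.* First let $\theta\ge2/3$. Since $y_1-s_0=\theta d_1$ and $s_1\in C$,

$$
\langle M(y_1),d_1\rangle\ge\langle M(s_0),d_1\rangle\ge-r_0\|d_1\|.
$$

So $a_1\le hr_0\|d_1\|-\|d_1\|^2$, and (3.3) gives

$$
V_k\le V_1\le\tfrac12\|d_1\|^2+a_1\le\tfrac12h^2r_0^2.\tag{5.1}
$$

(i) By (3.2) and the Cauchy–Schwarz inequality,

$$
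\|d_{k+1}\|^2\le\Big(\frac1{h\xi}+6b^2\Big)\Big(h\xi\|\Delta y_k\|^2+\tfrac16\|\Delta d_k\|^2\Big).
$$

Hence (3.3) gives $(1+\chi)V_{k+1}\le V_k$, and so $\|d_k\|\le hr_0\kappa^{k-1}$. Sum over $k>m$, recalling that $s_k\to s^*$.

(ii) Let $\hat s$ be the piecewise linear function with $\hat s(kh)=s_k$. Almost everywhere on $((k-1)h,kh)$,

$$
\langle\dot{\hat s}+M(y_k),y_k-z\rangle\le ba_k/h,\qquad\langle\dot z+M(z),z-y_k\rangle\le0 .
$$

Add these and use monotonicity and (5.1) to get $\langle\dot{\hat s}-\dot z,y_k-z\rangle\le\frac12hr_0^2$. By (5.1) again, $\|\dot{\hat s}-\dot z\|\le2r_0$ and $\|\hat s-y_k\|\le hr_0$. So the derivative of $\|\hat s-z\|^2$ is at most $5hr_0^2$. Integrate over $[0,t]$.

(iii) Take $M=A/h$ from the proof of Theorem (4.3), and $s_0=he_0$. Then $r_0\le\|Ae_0\|$ and $\|z(1)\|\le h+r_0$. By homogeneity, $\|s_m\|=\lambda^m/m\to\infty$. ∎

## 6. CONCLUSION

Making the prediction in [14] exact does not remove the need for a stepsize restriction. For strongly monotone Lipschitz QVIs with $\ell\le\xi/(4\tau)$, convergence for all stepsizes is guaranteed precisely when the new iterate has weight at least $2/3$. For fixed sets and strongly monotone affine operators, the midpoint rule has that guarantee precisely up to the angle $\pi/4$.

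We do not claim that the constant $1/4$ in the bound on $\ell$ is optimal, and we have not determined the critical angle for $1/2<\theta<2/3$. Our counterexamples are not discretizations of the diffusion operators in [1]. They show that a proof of unconditional stability for such operators must use more than positive definiteness.

## REFERENCES

[1] Bokanowski, O., Debrabant, K.: Backward differentiation formula finite difference schemes for diffusion equations with an obstacle term. IMA J. Numer. Anal. 41 (2021). arXiv:1802.05681.

[2] Brezis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland (1973).

[3] Crandall, M.G., Liggett, T.M.: Generation of semi-groups of nonlinear transformations on general Banach spaces. Amer. J. Math. 93, 265–298 (1971).

[4] Dahlquist, G.: G-stability is equivalent to A-stability. BIT 18, 384–401 (1978).

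[5] Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. 55, 293–318 (1992).

[6] Glowinski, R., Lions, J.-L., Trémolières, R.: Numerical Analysis of Variational Inequalities. North-Holland (1981).

[7] Jaillet, P., Lamberton, D., Lapeyre, B.: Variational inequalities and the pricing of American options. Acta Appl. Math. 21, 263–289 (1990).

[8] Moreau, J.-J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France 93, 273–299 (1965).

[9] Nesterov, Y., Scrimali, L.: Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin. Dyn. Syst. 31, 1383–1396 (2011).

[10] Nevanlinna, O., Odeh, F.: Multiplier techniques for linear multistep methods. Numer. Funct. Anal. Optim. 3, 377–423 (1981).

[11] Noor, M.A., Oettli, W.: On general nonlinear complementarity problems and quasi-equilibria. Le Matematiche 49, 313–331 (1994).

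[12] Noor, M.A., Noor, K.I., Rassias, M.Th.: New trends in general variational inequalities. Acta Appl. Math. 170 (2020). arXiv:2009.11079.

[13] Raghunathan, A.U., Linderoth, J.T.: Stability analysis of discrete-time linear complementarity systems. arXiv:2012.13287 (2020).

[14] Rather, Z.A., Ahmad, R., Namgyal, T.: New inertial implicit projection method for solving quasi-variational inequalities in real Hilbert spaces. Int. J. Adv. Nat. Sci. Eng. Res. 7(2), 63–69 (2023).

[15] Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14, 877–898 (1976).

[16] Seiler, P., Carrasco, J.: Construction of periodic counterexamples to the discrete-time Kalman conjecture. IEEE Control Syst. Lett. 5 (2021).

[17] Shehu, Y., Gibali, A., Sagratella, S.: Inertial projection-type methods for solving quasi-variational inequalities in real Hilbert spaces. J. Optim. Theory Appl. 184, 877–894 (2020).

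[18] Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6, 89–108 (1968).
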